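\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\SW}{\mathrm{SW}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\SI}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\ante}{\mathrm{ante}}
\newcommand{\avg}{\mathrm{avg}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\begin{document}

\begin{center}
{\LARGE\bfseries Pricing on Arrival: Improved Stability Bounds\\[4pt] in Online Assignment Games}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}
\medskip

\begin{abstract}
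\noindent In the assignment game, buyers are matched to sellers and prices divide the utility that each pair generates. Martinez, Garrido-Lucero and Grandi proved that prices chosen in hindsight raise the stability index of a matching to its optimality ratio, and that equal splitting, which can be done online, secures half of that ratio. We improve their online bounds. In our setting the instance is fixed in advance, buyers arrive one at a time, and each pair receives an individually rational price when it is formed. With vertex weights, the best guarantee for the ex-ante stability index lies between $0.55$ and $\frac13+\frac{2}{3e}<0.579$. The previous bounds were $1/2$ and $1-1/e$, and the latter had been suggested as the true value. With edge weights and free disposal, a deterministic algorithm guarantees a stability index of $\sqrt2-1$, up from $1/4$, and no algorithm guarantees more than $16/33$ ex post. In this second model, the best approximate-core factor for expected utilities is exactly $1/d$ when buyers have at most $d$ neighbors. It is therefore zero in general, as those authors conjectured.
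\end{abstract}

\section{Introduction}

In the housing market of Shapley and Shubik \cite{SS71}, an outcome specifies who trades with whom and at what price. It is stable when no buyer and seller would both gain by leaving it to trade together. Stability requires a matching of maximum welfare, which is generally out of reach when buyers must be served as they arrive. Martinez, Garrido-Lucero and Grandi \cite{MGG25} therefore proposed to measure how close an outcome comes to stability. They compare the optimality ratio $\lambda$, the stability index $\J$, which records how little subsidy would make the outcome stable, and the approximate-core factor $\kappa$, which looks at the worst-treated pair.

Their central theorem states that $\J\le\lambda$, and that every matching admits prices for which $\J=\lambda$. Those prices depend on the whole market. For prices that must be set on arrival, their general guarantee is $\J\ge\lambda/2$, obtained by splitting the utility of each pair equally. We ask how much of this loss is necessary. In both vertex arrival models of \cite{MGG25}, we show that a large part of it can be avoided by designing the matching and the prices together, and that some loss remains for every algorithm.
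\medskip

\noindent\textbf{Contributions}. Our online results concern arriving buyers, individually rational prices, and an oblivious adversary. As in \cite{MGG25}, a metric is evaluated ex post (on the worst realization), ex ante (in expectation), or on average (at the expected utilities).
\smallskip

\noindent$\bullet$ We give a lower bound on $\J$ that combines an optimal dual solution with any feasible one (Theorem \ref{thm:cert}). It contains the hindsight pricing theorem and the equal-splitting bound of \cite{MGG25} as special cases.
\smallskip

\noindent$\bullet$ In the vertex-weighted model, a variant of \textit{Ranking} has ex-ante stability index at least $0.55$ (Theorem \ref{thm:vw-low}). The previous guarantee was $1/2$.
\smallskip

\noindent$\bullet$ In the same model, no algorithm guarantees an ex-ante index above $\frac13+\frac2{3e}\approx0.5786$, even with unit weights (Theorem \ref{thm:vw-up}). This rules out the value $1-1/e\approx0.632$, suggested in \cite{MGG25} on the basis of simulations.
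\smallskip

\noindent$\bullet$ In the edge-weighted model with free disposal, a deterministic algorithm has stability index at least $\sqrt2-1\approx0.414$ (Theorem \ref{thm:fd-low}). The bounds of \cite{MGG25} are $1/4$ ex post and $0.268$ at the other two levels. No algorithm guarantees more than $16/33$ ex post (Theorem \ref{thm:fd-up}), although $1/2$ is attainable for welfare.
\smallskip

\noindent$\bullet$ With edge weights and free disposal, the best average approximate-core factor is exactly $1/d$ when each buyer has at most $d$ neighbors (Theorem \ref{thm:core}). This proves the conjecture of \cite{MGG25} that the factor is zero on unrestricted instances.
\medskip

\noindent\textbf{Related work}. The closest work is \cite{MGG25}, from which we take the model, the metrics and the questions. The stability index normalizes the subset instability of Jagadeesan et al.\ \cite{JWWJS21}, who identified that quantity with the least stabilizing subsidy. Approximate cores of matching games are studied in \cite{Vaz22}, and online stability without transfers in \cite{BR25}.

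For welfare, \textit{Ranking} attains the optimal ratio $1-1/e$ with unit weights \cite{KVV90} and, using perturbed weights, with vertex weights \cite{AGKM11}. We use the critical ranks from the analysis of Devanur, Jain and Kleinberg \cite{DJK13}, whose dual variables were read as prices by Eden et al.\ \cite{EFFS21}. That analysis controls the expected utility of each fixed pair. Ex-ante stability asks for more, because the blocking coalition is chosen after the random choices are made. The second stage of our hard instance is the triangular graph of \cite{KVV90}.

Free disposal was introduced by Feldman et al.\ \cite{FKMMP09}. The greedy ratio of $1/2$ was improved in \cite{FHTZ22,BC21}, and the best ratio we know of is the $0.6$ of Farhadi and Hajiaghayi \cite{FH26}. With equal splitting, their algorithm gives an ex-ante stability index of $0.3$. Further progress on welfare cannot take the bound $\J\ge\lambda/2$ beyond $(1-1/e)/2<0.317$. Our algorithm uses two familiar ideas. It replaces a buyer only when the improvement is substantial, as in buyback problems \cite{BHK09,EFN22}, and it builds thresholds from accumulated gains, as in local-ratio algorithms \cite{PS17}. The adversary in Theorem \ref{thm:core} discards the least used sellers, in the spirit of the load balancing lower bound of Azar, Naor and Rom \cite{ANR95}.
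\medskip

\noindent\textbf{Outline}. Section \ref{sec:game} fixes notation. Section \ref{sec:stab} recalls the three metrics and proves the general lower bound. Section \ref{sec:online} contains the algorithms and the impossibility results, and Section \ref{sec:concl} lists what remains open. Two lemmas are proved in Appendix \ref{app}.

\section{The Assignment Game}\label{sec:game}

An instance $\Gamma$ has a finite set $B$ of buyers and a finite set $S$ of sellers. Buyer $i$ values the house of seller $j$ at $h_{i,j}$, and its owner values it at $c_j$. The pair \emph{generates} the utility $a_{i,j}:=h_{i,j}-c_j$, which we take to be nonnegative. We call $i$ and $j$ \emph{neighbors} if $a_{i,j}>0$, and we only match neighbors. A price $p_j$ will be described by the seller's \emph{share} $p_j-c_j$. We write $t^+:=\max\{t,0\}$ and $t^-:=\max\{-t,0\}$.

\begin{definition}
An \textbf{allocation} consists of a matching $\mu\subseteq B\times S$ and a share $v_j\in[0,a_{i,j}]$ for each $(i,j)\in\mu$. In such a pair, the seller has utility $v_j$ and the buyer has utility $u_i:=a_{i,j}-v_j$. Unmatched agents have utility $0$.
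\end{definition}

Thus all our allocations are individually rational. The \emph{social welfare} is $\SW(\mu):=\sum_{(i,j)\in\mu}a_{i,j}$, which is also the sum of all utilities. Its maximum over matchings is denoted by $\opt$, and we only consider instances with $\opt>0$.

\begin{definition}
A \textbf{cover} is a pair $(\sigma,\pi)\in\mathbb R_+^B\times\mathbb R_+^S$ with $\sigma_i+\pi_j\ge a_{i,j}$ for all $i\in B$ and $j\in S$. It is \textbf{optimal} if its entries sum to $\opt$.
\end{definition}

Covers are the feasible solutions of the dual of the assignment linear program, and every instance has an optimal cover \cite{SS71}.

\section{Sub-Optimality and Stability}\label{sec:stab}

This section recalls the metrics of \cite{MGG25} and proves the inequality behind both of our guarantees for the stability index.

\subsection{Three Metrics}

\begin{definition}
The \textbf{subset instability} of nonnegative utility vectors $(u,v)$ is
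\begin{equation}\label{eq:SI}
\SI:=\max_{\mu'}\sum_{(i,j)\in\mu'}(a_{i,j}-u_i-v_j),
\end{equation}
where $\mu'$ ranges over all matchings, including the empty one. The \textbf{optimality ratio}, the \textbf{stability index} and the \textbf{approximate-core factor} are
\[
\lambda:=\frac{\sum_i u_i+\sum_j v_j}{\opt},\qquad
\J:=1-\frac{\SI}{\opt},\qquad
\kappa:=\min_{(i,j):\,a_{i,j}>0}\frac{u_i+v_j}{a_{i,j}}.
\]
\end{definition}

The definition in \cite{JWWJS21,MGG25} also lets the coalition contain agents that $\mu'$ leaves unmatched. This does not change the maximum when utilities are nonnegative. The metrics satisfy $\kappa\le\J\le\lambda$ \cite[Equation (3)]{MGG25}.

\subsection{A Lower Bound on the Stability Index}

An online algorithm does not know an optimal cover, but its analysis may use one. We subsidize the agents up to a mixture of an optimal cover and a second cover, which will later be read off the run of the algorithm.

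\begin{theorem}\label{thm:cert}
Consider an allocation with utilities $(u,v)$, a cover $(\sigma,\pi)$, an optimal cover $(\alpha,\beta)$, and $\theta\in[0,1]$. Define the \textbf{credits} of buyers and sellers by
\[
r_i:=\min\{u_i-\theta\sigma_i,\ (1-\theta)\alpha_i\},\qquad
r_j:=\min\{v_j-\theta\pi_j,\ (1-\theta)\beta_j\}.
\]
Then
\[
\J\ \ge\ \theta+\frac1{\opt}\Bigl(\sum_{i\in B}r_i+\sum_{j\in S}r_j\Bigr).
\]
\end{theorem}

\begin{proof}
Let $\tau_i:=(1-\theta)\alpha_i-r_i$ and $\eta_j:=(1-\theta)\beta_j-r_j$. These subsidies are nonnegative, and every pair satisfies
\[
u_i+\tau_i+v_j+\eta_j\ge\theta(\sigma_i+\pi_j)+(1-\theta)(\alpha_i+\beta_j)\ge a_{i,j}.
\]
Each term of \eqref{eq:SI} is therefore at most $\tau_i+\eta_j$. Hence
\[
\SI\le\sum_i\tau_i+\sum_j\eta_j=(1-\theta)\opt-\sum_i r_i-\sum_j r_j.\qedhere
\]
\end{proof}

\begin{remark}
The three lower bounds on $\J$ in \cite[Section 3]{MGG25} are special cases. Take first $\theta=0$. The shares $v_j=\min\{\beta_j,a_{i,j}\}$ give $u\le\alpha$ and $v\le\beta$, so $\J\ge\lambda$ (their Theorem 3.6). Under equal splitting, each matched pair has credit at least $a_{i,j}/2$ because $\max\{\alpha_i,\beta_j\}\ge a_{i,j}/2$, so $\J\ge\lambda/2$ (their Proposition 3.7). Finally, if $\kappa>0$, the choice $\theta=\kappa$ and $(\sigma,\pi)=(u,v)/\kappa$ gives $\J\ge\kappa$ (their Proposition 3.9).
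\end{remark}

In these three cases no credit is negative. Our gains come from allowing negative credits, for unsold houses or displaced buyers, and compensating for them elsewhere.

\section{Online Stable Allocations}\label{sec:online}

\subsection{Models and Guarantees}

The sellers are present from the start. Buyers arrive one by one, and buyer $i$ reveals $(a_{i,j})_{j\in S}$ on arrival. The algorithm then either leaves $i$ unmatched forever, or matches $i$ to a neighbor and fixes the share. The instance may depend on the algorithm, but not on its random choices. There are two models.
\begin{itemize}
\item \emph{Vertex-weighted.} Each seller has a weight $a_j>0$ with $a_{i,j}\in\{0,a_j\}$ for all $i$. Only free sellers can be matched, and matches are final.
\item \emph{Edge-weighted with free disposal.} The $a_{i,j}$ are arbitrary. A matched seller may be reassigned to the arriving buyer at a new price. The displaced buyer then stays unmatched, with utility $0$.
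\end{itemize}

Fix an algorithm, an instance and a metric $m\in\{\lambda,\J,\kappa\}$. We write $m^{\post}$ for the least value of $m$ on the support of the final allocation, $m^{\ante}$ for its expectation, and $m^{\avg}$ for its value at the expected utilities. These satisfy $m^{\post}\le m^{\ante}\le m^{\avg}$ \cite[Proposition 4.2]{MGG25}, and they coincide for deterministic algorithms. An algorithm \emph{guarantees} a value if it achieves at least that value on every instance.

Requiring individual rationality costs nothing for $\J^{\post}$ and $\J^{\ante}$. Indeed, moving each share to the nearest point of $[0,a_{i,j}]$ can be done online and does not increase subset instability \cite[Lemma A.1 and its proof]{MGG25}.

\subsection{Vertex-Weighted Model}

\textit{Ranking} draws independent uniform ranks $w_j\in[0,1]$, posts the shares $a_je^{w_j-1}$, and gives each buyer her favorite free neighbor. It guarantees $\J^{\avg}\ge1-1/e$ \cite{MGG25}, but it does much worse ex ante.

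\begin{example}
Take $n$ buyers and $2n$ sellers, with all $a_{i,j}=1$. \textit{Ranking} sells the $n$ houses of lowest rank. Pairing each buyer with an unsold house shows that $\SI$ is at least the sum of the shares. The $k$-th lowest rank has mean $k/(2n+1)$, so Jensen's inequality gives $\E[\SI]\ge\sum_{k\le n}e^{k/(2n+1)-1}$. For large $n$ we obtain $\J^{\ante}\le1-2(e^{-1/2}-e^{-1})+o(1)<0.523$.
\end{example}

We lower the price of low-rank houses, and we separate the rule that selects a seller from the rule that sets the price. Throughout this subsection, up to the end of the proof of Theorem \ref{thm:vw-low}, let $\theta:=0.55$. For $x\in[0,1]$, define
\begin{align*}
g(x)&:=0.19+0.54x+0.27x^2, & G(x)&:=\int_0^xg(w)\,dw=0.19x+0.27x^2+0.09x^3,\\
\phi(x)&:=1-G(x)/\theta, & \delta(x)&:=1-\theta+G(x)-g(x).
\end{align*}
We have $0<g\le g(1)=1$ and $G(1)=\theta$, so $\phi$ decreases strictly from $1$ to $0$.

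\begin{algo}[\textit{Priced Ranking}]\label{alg:rank}
Draw independent uniform ranks $w_j\in[0,1]$, and give seller $j$ the \emph{priority} $a_j\phi(w_j)$. Match each arriving buyer to her free neighbor $j$ of highest priority, if she has a free neighbor, and set $v_j:=a_jg(w_j)$. Break ties by a fixed order on $S$.
\end{algo}

Let $\sigma_i$ be the priority of the seller matched to $i$, or $0$ if $i$ is unmatched. We need two lemmas, both proved in Appendix \ref{app}. The first is the critical-rank argument of \cite{DJK13}. The second is the property for which $g$ was chosen.

\begin{lemma}\label{lem:crit}
For each seller $j$ there is a number $x_j\in[0,1]$, determined by the ranks of the other sellers, such that
\begin{enumerate}
\item[(i)] $j$ is matched if $w_j<x_j$ and unmatched if $w_j>x_j$;
\item[(ii)] every neighbor $i$ of $j$ has $\sigma_i\ge a_j\phi(x_j)$, whatever the value of $w_j$.
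\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:curve}
For all $x\in[0,1]$, we have $0\le\delta(x)\le1-\theta$ and
\[
(1-x)G(x)+\int_0^x\bigl(G(x)-g(w)\bigr)^+dw\ \le\ \int_0^x\delta(w)\,dw.
\]
\end{lemma}

\begin{theorem}\label{thm:vw-low}
In the vertex-weighted model, Algorithm \ref{alg:rank} guarantees $\J^{\ante}\ge0.55$.
\end{theorem}

\begin{proof}
Set $\pi_j:=a_j(1-\phi(x_j))=a_jG(x_j)/\theta$. By Lemma \ref{lem:crit}(ii), $(\sigma,\pi)$ is a cover for every realization of the ranks. Fix an optimal cover $(\alpha,\beta)$ that does not depend on the ranks. By Theorem \ref{thm:cert}, it suffices to show that the total credit has nonnegative expectation.

Unmatched buyers have credit $0$. The total credit is thus $\sum_jR_j$, where $R_j$ is the credit of $j$ plus that of her partner, if any. Fix $j$ and condition on the other ranks. Write
\[
x:=x_j,\qquad w:=w_j,\qquad \xi:=\min\{1,\beta_j/a_j\}.
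\]
Then $x$ and $\xi$ are constants and $w$ is uniform. We ignore the null event $w=x$.

\emph{The partner.} If $w<x$, then $j$ has a partner $i$, and
\[
u_i-\theta\sigma_i=a_j\bigl(1-g(w)-\theta+G(w)\bigr)=a_j\delta(w).
\]
Whoever this partner is, $\alpha_i\ge(a_j-\beta_j)^+=(1-\xi)a_j$. Since $0\le\delta(w)\le1-\theta$,
\begin{equation}\label{eq:buyer}
r_i\ge a_j\min\{\delta(w),(1-\theta)(1-\xi)\}\ge a_j(1-\xi)\delta(w).
\end{equation}

\emph{The seller.} We have $v_j-\theta\pi_j=a_jy$, where $y:=g(w)\mathbf 1_{\{w<x\}}-G(x)$. Moreover $y\le1-\theta$. This is clear if $w>x$, and otherwise $y\le g(w)-G(w)=1-\theta-\delta(w)$. Treating the cases $y\ge0$ and $y<0$ separately, we get
\begin{equation}\label{eq:seller}
r_j\ge a_j\min\{y,(1-\theta)\xi\}\ge a_j\bigl(\xi y-(1-\xi)y^-\bigr).
\end{equation}

Now take expectations over $w$. We have $\E[y]=G(x)-G(x)=0$, and $\E[y^-]$ is the left-hand side of the inequality in Lemma \ref{lem:curve}. Adding \eqref{eq:buyer} and \eqref{eq:seller} gives
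\[
\E[R_j]\ge a_j(1-\xi)\Bigl(\int_0^x\delta(w)\,dw-\E[y^-]\Bigr)\ge0.\qedhere
\]
\end{proof}

The analysis of this algorithm is tight: with one seller and two interested buyers, $\J^{\ante}=\E[g(w_j)]=0.55$.

We next bound all algorithms. Early buyers should keep most of the utility if the market stops while many houses are unsold. They should keep little of it if later buyers make them dispensable. The following construction makes the two effects cancel, so that prices disappear from the bound.

\begin{theorem}\label{thm:vw-up}
In the vertex-weighted model, no algorithm guarantees an ex-ante stability index larger than $\frac13+\frac2{3e}$, even if all weights are $1$.
\end{theorem}

\begin{proof}
Suppose that an algorithm guarantees $\J^{\ante}\ge\theta$. Fix $K\ge1$ and a multiple $m$ of $K+1$. Let $n:=Km$ and $z_k:=k/(K+1)$ for $1\le k\le K$, so that $\sum_kz_k=K/2$. Put $n$ sellers in a uniformly random order, unknown to the algorithm. Cut the order into consecutive groups $S_1,\dots,S_K$ of size $m$, and let $S_{\ge k}:=S_k\cup\dots\cup S_K$. Consider two instances.
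\begin{itemize}
\item $\Gamma_1$ has $K$ phases. Phase $k$ brings $(1-z_k)m=|S_{\ge k}|/(K+1)$ \emph{early} buyers, each with neighborhood $S_{\ge k}$. There are $n/2$ buyers in total, and $\opt=n/2$.
\item $\Gamma_2$ starts with $\Gamma_1$. Then each group $S_k$ in turn receives $m$ \emph{late} buyers, the $t$-th of whom is adjacent to the sellers in positions $t,\dots,m$ of $S_k$. The late buyers alone can be matched to all sellers, so $\opt=n$.
\end{itemize}
Run the algorithm on both instances with the same random seed, and let $\SI_1,\SI_2$ be the resulting subset instabilities. The total utility $U$ of the early buyers is the same in both runs. Averaging the guarantee over the order gives
\begin{equation}\label{eq:assume}
\E[\SI_1+\SI_2]\le\tfrac32(1-\theta)n.
\end{equation}

\emph{Step 1: sales to early buyers.} Let $Z_k$ be the fraction of $S_k$ matched to early buyers, and $\rho_k$ the fraction of $S_{\ge k}$ matched at the end of phase $k$. Given the seed and the sets $S_1,\dots,S_{k-1}$, the run up to that time is determined, while $S_k$ is a uniform $m$-subset of $S_{\ge k}$. Later phases do not touch $S_k$. Thus $mZ_k$ is conditionally hypergeometric, with mean $m\rho_k$ and variance at most $m/4$. Setting $\varepsilon:=\sum_k|Z_k-\rho_k|$, we obtain $\E[\varepsilon]\le K/(2\sqrt m)$.

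For $k<K$, the matched fraction of $S_{\ge k+1}$ at the end of phase $k$ is $\rho_k+(\rho_k-Z_k)/(K-k)$. Phase $k+1$ raises it by at most $1/(K+1)$. Hence
\[
\rho_1\le\frac1{K+1},\qquad \rho_{k+1}\le\rho_k+|Z_k-\rho_k|+\frac1{K+1},
\]
and therefore $Z_k\le z_k+\varepsilon$ for every $k$.

\emph{Step 2: the first instance.} At least $(1-z_k-\varepsilon)m$ sellers of $S_k$ end unmatched. All but at most $\varepsilon m$ buyers of phase $k$ can thus be paired with distinct unmatched sellers of $S_k$. Using these pairs in \eqref{eq:SI} gives
\begin{equation}\label{eq:I1}
\SI_1\ge n/2-\varepsilon n-U.
\end{equation}

\emph{Step 3: the second instance.} Let $N$ be the number of sellers that end unmatched in $\Gamma_2$. The sellers and the late buyers hold a total utility of $n-N-U$ and could generate $n$. So
\begin{equation}\label{eq:I2}
\SI_2\ge N+U.
\end{equation}
Consider the seller in position $s<m$ of $S_k$. The early buyers reveal nothing about the order within a group, so she is matched to one of them with probability $\E[Z_k]$. When the $t$-th late buyer of her group arrives, with $t\le s$, she is conditionally uniform among his $m-t+1$ neighbors. She is therefore matched to him with probability at most $1/(m-t+1)$. Since $\sum_{t\le s}1/(m-t+1)\le-\ln(1-s/m)$, she ends unmatched with probability at least
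\[
\bigl(1-z_k+\ln(1-s/m)\bigr)^+-\E[\varepsilon].
\]
For $z\in[0,1]$, the function $y\mapsto(1-z+\ln y)^+$ is nondecreasing on $(0,1]$, takes values in $[0,1]$, and has integral $e^{z-1}-z$. Summing over $s$ and $k$, and comparing each sum over $s$ with this integral, we get
\begin{equation}\label{eq:N}
\frac{\E[N]}n\ge\frac1K\sum_{k=1}^Ke^{z_k-1}-\frac12-\frac1m-\E[\varepsilon].
\end{equation}

When we add \eqref{eq:I1} and \eqref{eq:I2}, the term $U$ cancels. With \eqref{eq:assume} and \eqref{eq:N}, this yields
\[
\frac32(1-\theta)\ge\frac1K\sum_{k=1}^Ke^{z_k-1}-\frac1m-\frac K{\sqrt m}.
\]
Let $m\to\infty$ and then $K\to\infty$. The right-hand side tends to $1-1/e$, so $\theta\le\frac13+\frac2{3e}$.
\end{proof}

With prices chosen in hindsight, the matching of \textit{Ranking} has ex-ante index at least $1-1/e$ by \cite[Theorem 3.6]{MGG25}. The shortfall in Theorem \ref{thm:vw-up} is thus caused by pricing on arrival. Table \ref{tab:vw} shows the resulting picture.

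\begin{table}[H]
\centering
\caption{Best guarantees in the vertex-weighted model. The bold interval is new and replaces $[1/2,\,1-1/e]$. The other entries are from \cite[Table 1]{MGG25}.}\label{tab:vw}
\medskip
\begin{tabular}{c|c|c|c}
 & ex-post & ex-ante & avg\\\hline
$\kappa$ & $1/2$ & $1/2$ & $1-1/e$\\
$\J$ & $1/2$ & $\boldsymbol{[0.55,\ 0.579]}$ & $1-1/e$\\
$\lambda$ & $1/2$ & $1-1/e$ & $1-1/e$
\end{tabular}
\end{table}

\subsection{Edge-Weighted Model with Free Disposal}

\noindent\textbf{Stability index}. A displaced buyer loses her utility but can still block with the sellers she passed over. The next algorithm displaces a buyer only when the new pair can earn enough credit to make up for everyone displaced from that seller.

\begin{algo}[\textit{Threshold}]\label{alg:thr}
Start with $t_j:=0$ for every seller. When buyer $i$ arrives, compute her \emph{gain}
\[
\sigma_i:=\max_{j\in S}\,(a_{i,j}-\sqrt2\,t_j)^+.
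\]
If $\sigma_i=0$, leave her unmatched. Otherwise, match her to a maximizing seller $j$, displacing the current partner of $j$ if there is one. Then increase $t_j$ by $\sigma_i$ and, using the new value, set $v_j:=a_{i,j}-(\sqrt2-1)t_j$.
\end{algo}

\begin{theorem}\label{thm:fd-low}
In the edge-weighted model with free disposal, the deterministic Algorithm \ref{alg:thr} guarantees $\J^{\post}=\J^{\ante}=\J^{\avg}\ge\sqrt2-1$.
\end{theorem}

\begin{proof}
Let $\theta:=\sqrt2-1$, so that $\theta(1+\sqrt2)=1$. Suppose that $i$ is matched to $j$, and let $D$ be the value of $t_j$ just before. Then
\begin{equation}\label{eq:split}
a_{i,j}=\sigma_i+\sqrt2D,\qquad u_i=\theta(\sigma_i+D),\qquad v_j=(1-\theta)\sigma_i+D.
\end{equation}
In particular, the price is individually rational.

Let $\pi_j$ be the final value of $\sqrt2\,t_j$. As $t_j$ never decreases, $(\sigma,\pi)$ is a cover. We apply Theorem \ref{thm:cert} with any optimal cover $(\alpha,\beta)$. Agents who were never matched have credit $0$. We group every other buyer with the seller to whom she was matched on arrival, and show that each group has nonnegative credit.

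Let $i$ be the final partner of $j$, and let $D$ be as in \eqref{eq:split}. Then $D$ is the sum of the gains of the buyers displaced from $j$. Their utilities are $0$, so their credits sum to $-\theta D$. Since $\pi_j=\sqrt2(\sigma_i+D)$ and $\theta\sqrt2=1-\theta$, equation \eqref{eq:split} gives
\[
u_i-\theta\sigma_i=\theta D\qquad\text{and}\qquad v_j-\theta\pi_j=\theta D.
\]
Consequently,
\[
r_i+r_j=\min\{\theta D,(1-\theta)\alpha_i\}+\min\{\theta D,(1-\theta)\beta_j\}
\ge\min\{\theta D,(1-\theta)(\alpha_i+\beta_j)\}.
\]
The last minimum equals $\theta D$, because $\alpha_i+\beta_j\ge a_{i,j}\ge D$ and $1-\theta\ge\theta$. The credit of the group is therefore nonnegative.
\end{proof}

After a match we have $\sqrt2\,t_j\ge a_{i,j}$, so a buyer is only ever displaced by a heavier edge. Theorem \ref{thm:fd-low} thus also holds under the convention that a seller keeps her heaviest assigned edge. The impossibility results below allow arbitrary replacements.

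\begin{theorem}\label{thm:fd-up}
In the edge-weighted model with free disposal, every algorithm has $\J^{\post}\le16/33$ on some instance with six sellers.
\end{theorem}

\begin{proof}
Only finitely many instances can arise below. If a randomized algorithm had $\J^{\post}>16/33$ on all of them, so would the deterministic algorithm given by almost any seed. We may therefore assume that the algorithm is deterministic.

Let $W:=6/5$. A \emph{light} buyer generates $1$ with each of her neighbors, and a \emph{heavy} buyer generates $W$. Split the sellers into three pairs, and send light buyers $\ell_1,\ell_2,\ell_3$, where $\ell_k$ is adjacent to both sellers of pair $k$.

Suppose that one of them is rejected, and let $\ell_k$ be the first. Interrupt the sequence and, for each $t<k$, send a light buyer adjacent only to the partner of $\ell_t$. Then $\J\le\lambda\le(k-1)/(2k-1)\le2/5$.

Otherwise, let $j_k$ be the partner of $\ell_k$ and $j_k'$ the other seller of pair $k$. Send two heavy buyers $b_1,b_2$, both adjacent to $j_1,j_2,j_3$.

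\emph{Case 1: at most one seller now has a heavy partner.} Say that $j_2$ and $j_3$ have none. Send a heavy buyer adjacent only to $j_1$. Then $\J\le\lambda\le(W+2)/(3W+3)=16/33$.

\emph{Case 2: two sellers have a heavy partner.} Relabel so that $b_1$ holds $j_1$ and $b_2$ holds $j_2$, with shares $q_1\ge q_2$. The buyers $\ell_1,\ell_2$ have been displaced. We compare two continuations.

In the first, the market stops, and $\opt=2W+3$. The three pairs $(\ell_k,j_k')$ and the pair $(b_1,j_3)$ generate $3+W$. Their members hold $1+(W-q_1)$, so $\SI\ge2+q_1$.

In the second, a heavy buyer $b_3$ adjacent only to $j_3$ arrives, followed by a heavy buyer $b_4$ adjacent only to $j_1$. Now $\opt=3W+3$. Take the three pairs $(\ell_k,j_k')$ and the pair $(b_3,j_3)$. Add $(b_4,j_1)$ if $b_4$ was rejected, and add $(b_1,j_2)$ if $b_4$ displaced $b_1$. These five disjoint pairs generate $3+2W$. The agents $\ell_3,b_3,j_3$ hold at most $W$ together, the fifth pair holds at most $q_1$, and the other members hold nothing. So $\SI\ge3+W-q_1$.

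Over the two continuations, the instabilities sum to at least $5+W$ and the optima sum to $5W+6$. In one of them, $\J\le1-(5+W)/(5W+6)=29/60<16/33$.
\end{proof}
\medskip

\noindent\textbf{Approximate core}. It is shown in \cite{MGG25} that no positive value of $\kappa^{\post}$ or $\kappa^{\ante}$ can be guaranteed. That proof makes it likely that \emph{some} pair is badly treated. To bound $\kappa^{\avg}$, we need a \emph{fixed} pair that is badly treated in expectation. We obtain one by creating many buyers whose neighbors, with one exception each, lie in the same small set of sellers.

\begin{theorem}\label{thm:core}
Let $d\ge2$. In the edge-weighted model with free disposal, restricted to instances where each buyer has at most $d$ neighbors, the best guarantee for $\kappa^{\avg}$ is exactly $1/d$. Consequently, on unrestricted instances, every algorithm has $\inf_\Gamma\kappa^{\avg}=0$.
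\end{theorem}

\begin{proof}
For the lower bound, let each arriving buyer $i$ who has a neighbor select one, say $j$, uniformly at random. If $a_{i,j}$ exceeds the current utility of $j$, match them and set $v_j:=a_{i,j}$. Sellers' utilities never decrease, so $\E[v_j]\ge a_{i,j}/d$ for all $i$ and $j$.

For the upper bound, fix an algorithm, an integer $K\ge1$ and a number $W>1$. We use $d^K$ sellers and $K$ rounds. Before round $k$ there are $d^{K-k+1}$ disjoint \emph{active blocks} of $(d-1)^{k-1}$ sellers each. Initially they are the singletons. In round $k$, we divide the active blocks into \emph{families} of $d$ blocks and treat each family as follows.
\begin{enumerate}
\item Send $(d-1)^{k-1}$ buyers with pairwise disjoint neighborhoods. Each has exactly one neighbor in each block of the family, and generates $W^k$ with each of these $d$ neighbors.
\item Choose a block to which, in expectation, at most a fraction $1/d$ of these buyers are matched on arrival. \emph{Retire} it, meaning that no later buyer is adjacent to it.
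\item Merge the other $d-1$ blocks into an active block for the next round.
\end{enumerate}
Step 2 uses only the distribution of the algorithm's decisions on the instance built so far. The construction therefore defines a fixed instance.

After round $K$, one active block $P$ remains, and $|P|=(d-1)^K$. For each $k$, it is the disjoint union of $(d-1)^{K-k}$ of the blocks created in round $k$. Let $T$ be the set of buyers, over all rounds, whose family created a block contained in $P$. Each round contributes $(d-1)^{K-k}(d-1)^{k-1}$ buyers, so $|T|=K(d-1)^{K-1}$.

Let $i\in T$ arrive in round $k$. All her neighbors lie in $P$, except for her neighbor $j(i)$ in the retired block. Every other buyer adjacent to $j(i)$ arrived in an earlier round, and can give $j(i)$ a share of at most $W^{k-1}$. Hence, if $\mu$ is the final matching,
\[
\frac{u_i+v_{j(i)}}{a_{i,j(i)}}\le\mathbf 1_{\{(i,j(i))\in\mu\}}+\mathbf 1_{\{\mu\text{ matches }i\text{ into }P\}}+\frac1W.
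\]
Sum over $i\in T$ and take expectations. The first terms contribute at most $|T|/d$ by step 2. The second terms contribute at most $|P|$, since $\mu$ is a matching. The expectation of each left-hand side is at least $\kappa^{\avg}$, so
\[
\kappa^{\avg}\le\frac1d+\frac{d-1}K+\frac1W.
\]
Letting $K$ and $W$ grow proves the first claim. Letting $d$ grow proves the second.
\end{proof}

Table \ref{tab:fd} collects the bounds for this model.

\begin{table}[H]
\centering
\caption{Best guarantees in the edge-weighted model with free disposal. Bold entries are new. The previous lower bounds for $\J$ were $1/4$, $0.3$ and $0.3$, the last two by combining \cite{MGG25} with \cite{FH26}. The value $0.6$ is from \cite{FH26}, and the remaining entries are from \cite[Table 2]{MGG25}.}\label{tab:fd}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
 & ex-post & ex-ante & avg\\\hline
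$\kappa$ & $0$ & $0$ & $\boldsymbol 0$\\
$\J$ & $\boldsymbol{[\sqrt2-1,\ 16/33]}$ & $\boldsymbol{\ge\sqrt2-1}$ & $\boldsymbol{\ge\sqrt2-1}$\\
$\lambda$ & $1/2$ & $\ge0.6$ & $\ge0.6$
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

Setting prices on arrival has a cost in stability, but a much smaller one than the factor $1/2$ in the equal-splitting bound. With vertex weights, the best ex-ante guarantee for the stability index is between $87\%$ and $92\%$ of the best guarantee for welfare. With edge weights and free disposal, the corresponding ex-post proportion is between $82\%$ and $97\%$. In the latter model the approximate core behaves differently: without a degree bound, no positive factor can be guaranteed at any of the three levels.

We have not determined the exact constants in these two intervals, and we have not treated edge arrivals. The prices of Algorithm \ref{alg:rank} ignore the graph revealed so far, and using that information may narrow the first gap. Under free disposal, we do not know whether randomization improves the stability index, or whether an ex-ante index of $1/2$ can be guaranteed.

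\begin{thebibliography}{99}\small

\bibitem{AGKM11} G. Aggarwal, G. Goel, C. Karande and A. Mehta. Online vertex-weighted bipartite matching and single-bid budgeted allocations. In \emph{SODA}, 2011.

\bibitem{ANR95} Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms} 18(2), 1995.

\bibitem{BHK09} M. Babaioff, J. Hartline and R. Kleinberg. Selling ad campaigns: online algorithms with cancellations. In \emph{EC}, 2009.

\bibitem{BC21} G. Blanc and M. Charikar. Multiway online correlated selection. In \emph{FOCS}, 2021.

\bibitem{BR25} M. Bullinger and R. Romen. Stability in online coalition formation. \emph{Journal of Artificial Intelligence Research} 82, 2025.

\bibitem{DJK13} N. Devanur, K. Jain and R. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.

\bibitem{EFFS21} A. Eden, M. Feldman, A. Fiat and K. Segal. An economic-based analysis of RANKING for online bipartite matching. arXiv:1804.06637, 2018.

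\bibitem{EFN22} F. Ekbatani, Y. Feng and R. Niazadeh. Online resource allocation with cancellations. arXiv:2210.11570, 2022.

\bibitem{FHTZ22} M. Fahrbach, Z. Huang, R. Tao and M. Zadimoghaddam. Edge-weighted online bipartite matching. \emph{Journal of the ACM} 69(6), 2022.

\bibitem{FH26} A. Farhadi and M. Hajiaghayi. A 0.6-competitive algorithm for edge-weighted online bipartite matching with free disposal. arXiv:2611.06896, 2026.

\bibitem{FKMMP09} J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan and M. P\'al. Online ad assignment with free disposal. In \emph{WINE}, 2009.

\bibitem{JWWJS21} M. Jagadeesan, A. Wei, Y. Wang, M. Jordan and J. Steinhardt. Learning equilibria in matching markets from bandit feedback. In \emph{NeurIPS}, 2021.

\bibitem{KVV90} R. Karp, U. Vazirani and V. Vazirani. An optimal algorithm for on-line bipartite matching. In \emph{STOC}, 1990.

\bibitem{MGG25} E. Martinez, F. Garrido-Lucero and U. Grandi. Stability in online assignment games. arXiv:2510.09814, 2025.

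\bibitem{PS17} A. Paz and G. Schwartzman. A $(2+\epsilon)$-approximation for maximum weight matching in the semi-streaming model. In \emph{SODA}, 2017.

\bibitem{SS71} L. Shapley and M. Shubik. The assignment game I: The core. \emph{International Journal of Game Theory} 1(1), 1971.

\bibitem{Vaz22} V. Vazirani. The general graph matching game: Approximate core. \emph{Games and Economic Behavior} 132, 2022.

\end{thebibliography}

\appendix

\section{Missing Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
Run the algorithm without seller $j$, keeping the other ranks, and let $\sigma_i'$ be the value of $\sigma_i$ in this reduced run. Let $M$ be the minimum of $a_j$ and of the numbers $\sigma_i'$ over the neighbors $i$ of $j$. Define $x_j\in[0,1]$ by $a_j\phi(x_j)=M$. It does not depend on $w_j$.

For (i), note that the two runs make the same choices as long as $j$ is free. If $w_j>x_j$, the priority of $j$ is below $M$. Each neighbor of $j$ then finds a free seller of higher priority, so $j$ is never chosen. If $w_j<x_j$, then $M<a_j\phi(w_j)\le a_j$, so $M=\sigma_i'$ for some neighbor $i$ of $j$. Either $j$ is matched before $i$ arrives, or $j$ is the free neighbor of $i$ with the highest priority. In both cases $j$ is matched.

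For (ii), let $F$ and $F'$ be the sets of free sellers in the full and reduced runs. We claim that $F'\subseteq F$ at all times. This holds initially. If a buyer takes a seller of $F'$ in the full run, she takes the same seller in the reduced run. Otherwise, the full run removes no seller of $F'$. The inclusion is preserved in both cases. Hence $\sigma_i\ge\sigma_i'\ge M$ for every neighbor $i$ of $j$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curve}]
All decimals below are exact. We have $\delta(x)=0.26-0.35x+0.09x^3$, which decreases on $[0,1]$ from $0.26$ to $0$. This proves the first claim.

For the second, we must show that $Q(x)\le A(x)$, where
\begin{align*}
Q(x)&:=\int_0^x\bigl(G(x)-g(w)\bigr)^+dw,\\
A(x)&:=\int_0^x\delta(w)\,dw-(1-x)G(x)=x\,(0.07-0.255x+0.18x^2+0.1125x^3).
\end{align*}
With $s:=x-\frac12$, we can write
\begin{equation}\label{eq:A}
A(x)=x\,(0.0015625+0.009375s+0.34875s^2+0.1125s^3).
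\end{equation}

Suppose first that $x\le\frac12$. Then $G(x)\le G(\frac12)=0.17375<g(0)$, so $Q(x)=0$. Since $s\ge-\frac12$, the bracket in \eqref{eq:A} is at least $0.0015625+0.009375s+0.2925s^2$. This quadratic has negative discriminant, so $A(x)\ge0$.

Suppose now that $0\le s\le\frac12$. The quadratic
\[
g(w)-G(\tfrac12)-\tfrac23w=0.01625-\tfrac{19}{150}w+0.27w^2
\]
is positive, because $(19/150)^2<0.0161<4\cdot0.01625\cdot0.27$. Therefore
\[
Q(x)\le\int_0^\infty\bigl(G(x)-G(\tfrac12)-\tfrac23w\bigr)^+dw=\tfrac34\bigl(G(x)-G(\tfrac12)\bigr)^2.
\]
Moreover, $0\le G(x)-G(\frac12)=0.5275s+0.405s^2+0.09s^3\le s\,(0.5275+0.45s)$. Squaring and rounding the coefficients up, we obtain
\[
Q(x)\le0.20875s^2+0.357s^3+0.1525s^4.
\]
On the other hand, expanding \eqref{eq:A} gives
\[
A(x)=0.00078125+0.00625s+0.18375s^2+0.405s^3+0.1125s^4.
\]
Using $s^4\le s^3/2$, we conclude that
\begin{align*}
A(x)-Q(x)&\ge0.00625s-0.025s^2+0.048s^3-0.04s^4\\
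&\ge0.00625s-0.025s^2+0.025s^3=0.025\,s\,(s-\tfrac12)^2\ge0.\qedhere
\end{align*}
\end{proof}

\end{document}
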